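# The Price of Fat Tails: Classification, Sample Size and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can be read as a latent variable model, in which the label is the class with the largest score once random errors have been added. Fat-tailed errors are known to destroy margin maximisation. We show that they also change what can be learned efficiently, and we determine by how much. Take three classes and independent errors with tail index $\nu$, for instance Student errors. The class probabilities can be estimated to squared Hellinger error $\varepsilon$ from about $1/\varepsilon$ observations. We give a polynomial-time algorithm that uses about $\varepsilon^{-(\nu+3)/(\nu+2)}$ observations, and we prove that no efficient statistical query algorithm achieves a smaller exponent. Here "about" hides logarithms and a polynomial in the dimension. The gap disappears with two classes. It also disappears when independent Student errors are replaced by elliptical ones with the same marginals.

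## Introduction

On separable data, the usual loss functions all lead to the maximal margin classifier as regularisation vanishes (Rosset et al., 2003), whereas losses with polynomial tails need not (Ji et al., 2020). (Buet-Golfouse, 2021) traced this difference to the errors of the latent variable model: regularly varying errors give regularly varying losses. That paper argues that classification with fat tails is a qualitatively different regime, and closes by asking what happens with more than two classes.

The natural next question is whether this regime is harder to learn. With logistic errors the log-likelihood is concave, and exponential weights reach excess risk of order $d\log(Bn)/n$ in polynomial time (Foster et al., 2018; Di Gennaro et al., 2026). Here $d$ is the dimension, $n$ the sample size and $B$ a bound on the norm of the parameter. The logarithmic dependence on $B$ matters, since nearly separable data correspond to large $B$.

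With Student errors, which are a standard robust alternative (Liu, 2004), concavity is lost. For two classes, the GLM-tron of (Kakade et al., 2011) has squared error of order $B/\sqrt n$, up to logarithms. Its Newton variant is faster in $n$ but pays for the smallest slope of the link (Foster and Rakhlin, 2020), which is again a power of $B$. To our knowledge, it was not known whether any such loss is unavoidable.

The closest earlier result concerns a different model. (Diakonikolas et al., 2023) proved a gap between statistical and statistical query complexity for halfspaces whose labels are flipped with a constant probability, so that the link is a step function. We show that three independent fat-tailed errors produce an approximate step by themselves, however smooth their density. Our lower bound then adapts their biased Gaussian halfspace. The reduction to a step, the exponent and the matching algorithm are new.

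**Contributions** We answer three questions.

- *Do fat tails make classification harder?* Statistically they do not. Computationally they do, in the statistical query model, as soon as there are three classes.
- *By how much?* For three classes, the exponent of $1/\varepsilon$ in the sample size rises from $1$ to exactly $(\nu+3)/(\nu+2)$, for every $\nu>0$.
- *Is the tail index alone responsible?* No. The exponent is $1$ for two classes, and also for three classes with elliptical Student errors.

**Setup and definitions** The feature vector $\mathbf x\in\mathbb R^d$ has an arbitrary unknown law with $\mathbb E\|\mathbf x\|^2\le1$. The unknown parameter $\beta^*=(\beta_1^*,\dots,\beta_k^*)$ has Euclidean norm at most $B$, where $B\geq2$ is known. The scores and the label are

$$u_i=\beta_i^{*T}\mathbf x,\qquad y=\arg\max_{i\le k}\,(u_i+\xi_i).$$

The errors $\xi_i$ are independent of each other and of $\mathbf x$. Writing $\langle t\rangle=1+|t|$, we assume that they have a common known density $f$ with

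$$C_0^{-1}\langle t\rangle^{-\nu-1}\le f(t)\le C_0\langle t\rangle^{-\nu-1},\qquad t\in\mathbb R. \tag{1}$$

This covers the Student law with $\nu$ degrees of freedom, and so the Cauchy law, for which $\nu=1$. We write $F$ for the distribution function and $p(u)$ for the vector of class probabilities.

Let $h^2(p,\tilde p)=\frac12\sum_i(\sqrt{p_i}-\sqrt{\tilde p_i})^2$. Recall that $h$ is a metric. Moreover $h^2$ is at most the total variation distance, at most $\sum_i(p_i-\tilde p_i)^2/(p_i+\tilde p_i)$, and at most half the Kullback–Leibler divergence. A predictor $\hat p(\cdot)$ is *$\varepsilon$-accurate* if $\mathbb E_{\mathbf x}h^2(p(u),\hat p(\mathbf x))\le\varepsilon$.

A *statistical query* algorithm (Kearns, 1998) sees the data only through averages. It submits functions $\phi(\mathbf x,y)\in[0,1]$ to the oracle $\mathrm{VSTAT}(n)$ of (Feldman et al., 2017a). The oracle returns $\mu=\mathbb E\phi$ up to an arbitrary error of size at most

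$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\},$$

which is the accuracy that $n$ observations provide.

Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\nu$, $C_0$ and $k$. Running times count real arithmetic operations, eigendecompositions and evaluations of class probabilities, the last being one-dimensional integrals.

## 1. The main result

**Theorem 1.** *Let $k=3$ and $\varepsilon\in(0,1/2)$, and put*

$$a_\nu=\frac{\nu+3}{\nu+2},\qquad \Lambda=d\log(Bd/\varepsilon).$$

1. *Some estimator is $\varepsilon$-accurate with probability $0.9$ from $O(\Lambda/\varepsilon)$ observations.*
2. *A deterministic algorithm finds a parameter $\hat\beta$ whose class probabilities are $\varepsilon$-accurate, using $O(\Lambda^C)$ queries to $\mathrm{VSTAT}(n)$ with $n=O(\Lambda^C\varepsilon^{-a_\nu})$. Run on data, it succeeds with probability $0.9$ using $O(\Lambda^{C}\varepsilon^{-a_\nu})$ observations and operations.*
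3. *Fix $0\le a<a_\nu$ and $K\geq0$. There are $\varepsilon(d)$ and $B(d)$, with $1/\varepsilon$ and $B$ polynomial in $d$, such that the following holds for large $d$. Suppose an algorithm uses $\mathrm{VSTAT}(n)$ with $n\le\Lambda^K\varepsilon^{-a}$, and returns an $\varepsilon$-accurate predictor of any form with probability at least $1/2$ on every instance. Then it makes at least $e^{\sqrt d/6}$ queries. This holds even for known Gaussian features with an intercept.*

*Parts 1 and 3 hold for every fixed $k\ge3$.*

In terms of the sample size, the statistical rate is $n^{-1}$ and the best efficient statistical query rate is $n^{-(\nu+2)/(\nu+3)}$. For Cauchy errors the latter is $n^{-3/4}$.

### 1.1. Interpretation

The following informal picture guides the proofs. Take Student errors and $u=(0,T,m)$ with $1\ll|T|\ll m$. Class 3 loses with probability of order $m^{-\nu}$, in one of three roughly equally likely ways: $\xi_3<-m$, or $\xi_1>m$, or $\xi_2>m$. Only in the first do the scores of classes 1 and 2 decide the winner. Given an upset, the better of the two therefore wins with probability close to $2/3$, whatever $|T|$ is. This is a noisy step.

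The step is not perfectly flat. Over $|T|\approx s$ the conditional probability varies by $s^{-\nu}+s/m$, whose smallest value is of order $r=m^{-\nu/(\nu+1)}$. Upsets then have probability $r^{\nu+1}$. If a fraction $r$ of the features lies beyond the step, missing it costs $r^{\nu+2}$. Yet low-order moments move only by a relative amount $r$. Detecting this takes $r^{-2}$ upsets, that is, $r^{-(\nu+3)}$ observations.

## 2. Class probabilities under fat tails

We have $p_i(u)=\int f(t-u_i)\prod_{l\ne i}F(t-u_l)\,dt$. For $i\ne j$ it follows that $\partial p_i/\partial u_j=-L_{ij}$, where

$$L_{ij}(u)=\int f(t-u_i)f(t-u_j)\prod_{l\ne i,j}F(t-u_l)\,dt .$$

The probabilities sum to one. Hence, with $\Delta_{ij}=\Delta_i-\Delta_j$,

$$\frac{d}{dt}\,p_i(u+t\Delta)=\sum_{j\ne i}L_{ij}(u+t\Delta)\,\Delta_{ij}. \tag{2}$$

Let $q(T)=\mathbb P(T+\xi_2>\xi_1)$ be the two-class link, so that $q(-T)=1-q(T)$. Let $\gamma_i=\langle\max_l u_l-u_i\rangle$.

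**Proposition 1.** *We have $q'(T)\asymp\langle T\rangle^{-\nu-1}$ and $p_i\asymp\gamma_i^{-\nu}$. For $k=3$,*

$$L_{ij}\asymp(p_i+p_j)\,\langle u_i-u_j\rangle^{-\nu-1}. \tag{3}$$

*Proof.* Every $t$ is at distance at least $|u_i-u_j|/2$ from $u_i$ or from $u_j$. Therefore

$$f(t-u_i)f(t-u_j)\lesssim\langle u_i-u_j\rangle^{-\nu-1}\big(f(t-u_i)+f(t-u_j)\big). \tag{4}$$

This gives the upper bound on $q'(T)=\int f(t)f(t-T)\,dt$, and the range $t\in[0,1]$ gives the lower bound. In particular $q(-T)\asymp\langle T\rangle^{-\nu}$ for $T\geq0$.

To win, class $i$ must beat the class with the highest score, so $p_i\lesssim\gamma_i^{-\nu}$. It does win if $\xi_i\geq\gamma_i$ and the other errors are negative, so $p_i\gtrsim\gamma_i^{-\nu}$.

For (3), assume $u_i\ge u_j$ and let $l$ be the third class. Then $p_i+p_j\asymp\gamma_i^{-\nu}$. The range $t\in[u_i,u_i+1]$ gives the lower bound, because $F(u_i-u_l)\gtrsim\gamma_i^{-\nu}$. The upper bound follows from (4) and $q(u_i-u_l)+q(u_j-u_l)\lesssim\gamma_i^{-\nu}$. □

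We shall also use the elementary fact that, for $\pi\in[0,1]$ and $\hat\pi\in[0,1/2]$,

$$\tfrac13(\pi+\hat\pi)\le\pi(1-\hat\pi)+\hat\pi(1-\pi)\le\pi+\hat\pi. \tag{5}$$

Indeed, the middle expression is at least $\pi/2$ and at least $\hat\pi$.

**Proposition 2.** *Let $\hat T\le0$ and $|T-\hat T|\le w$. Put $s=\langle\hat T\rangle+w$, $\alpha=(T-\hat T)/s$, $\sigma=w/s$, $q=q(T)$ and $\hat q=q(\hat T)$. Then*

$$(q+\hat q)|\alpha|\lesssim|q-\hat q|\lesssim(q+\hat q)\,\sigma,\qquad |q-\hat q|\lesssim\frac{|T-\hat T|}{\langle\hat T\rangle}.$$

*Proof.* The log-odds $\psi=\log(q/(1-q))$ satisfy $\psi'(t)\asymp1/\langle t\rangle$, and

$$|q-\hat q|=\big(q(1-\hat q)+\hat q(1-q)\big)\tanh\big(|\psi(T)-\psi(\hat T)|/2\big).$$

By (5), the first factor is of order $q+\hat q$. Between $\hat T$ and $T$ we have $\langle t\rangle\le s$, so the second factor is $\gtrsim|\alpha|$. If $\sigma\le1/4$ we also have $\langle t\rangle\geq s/2$ there, so it is $\lesssim\sigma$. If $\sigma>1/4$ this is trivial. The last claim follows from the bound on $q'$ when $|T-\hat T|\le\langle\hat T\rangle/2$, and is trivial otherwise. □

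*Proof of Theorem 1, part 1.* We use the classical mixture argument (Yang and Barron, 1999). By (1), $f\lesssim F$. So $L_{ij}\lesssim p_i$ for every $k$, and $\log p_i$ is Lipschitz in $u$.

Take the uniform prior on the ball of radius $B+1$. The ball of radius $1/n$ around $\beta^*$ has prior mass $(n(B+1))^{-kd}$. On it, the log-likelihood of $n$ observations is within $C\sum_t\|\mathbf x_t\|/n$ of its value at $\beta^*$. By the chain rule, the expected Kullback–Leibler errors of the $n$ successive Bayes predictors sum to at most $kd\log(n(B+1))+C$. By convexity, their average has expected error $O(d\log(Bn)/n)$. Markov's inequality concludes. □

## 3. The sufficient sample size

In this section $k=3$ and $N=3d$. We fix $r\in(0,1)$, to be chosen at the end, and put

$$\delta=r^{\nu+3}.$$

The algorithm is an ellipsoid method driven by statistical queries; see (Feldman et al., 2017b) for such methods in convex optimisation. Here there is no convex objective. The cuts come from two tests, which are rescaled at each $\mathbf x$ according to the current uncertainty.

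### 3.1. Tests and cuts

We maintain an ellipsoid $\{\hat\beta+Az:\|z\|\le1\}$ that contains the ball of radius $\delta$ around $\beta^*$. We start from the ball of radius $B+1$. In the coordinates $z$, let $z^*$ denote $\beta^*$ and let $\mathcal Z$ denote the small ball.

A *cut* is a unit vector $v$ with $v^Tz\ge-1/(2N)$ for all $z\in\mathcal Z$. Given a cut, the shallow-cut update (Grötschel et al., 1988, Section 3.3) produces an ellipsoid that contains $\{\|z\|\le1,\ v^Tz\geq-1/(2N)\}$ and whose volume is at most $e^{-c/N}$ times the old one. There can thus be only $O(N^2\log(B/\delta))$ cuts.

**Definition 1.** A *test* consists of a linear form $X(z)$ and a quadratic form $Q(z)$, both depending on $(\mathbf x,y)$, such that

$$X(z)^2\le Q(z)\le4\|\mathbf x\|^2\|Az\|^2,\qquad\operatorname{tr}Q\le2.$$

We write $\mathbb EX(z)=g^Tz$ and $\mathbb EQ(z)=z^TVz$.

**Proposition 3.** *Let $c_0\in(0,1]$ be a constant, let $\zeta=c_0/(200N^4)$, and let $\delta'\geq\delta$ be known. Suppose that a test satisfies*

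$$g^Tz^*\ge c_0\,z^{*T}Vz^*-\delta'-\zeta\operatorname{tr}V. \tag{6}$$

*If $n/\log^2n\geq CN^6/\delta$, then $O(N^2\log n)$ queries to $\mathrm{VSTAT}(n)$ either produce a cut or certify that $\|g\|+\operatorname{tr}V\lesssim N^4\delta'$.*

*Proof.* We first estimate $g$ and $V$ by dyadic splitting, an idea from (Feldman, 2017). Each coefficient $\psi$ of $X$ or $Q$ has $|\psi|\le2$ and $\mathbb E\psi^2\le2\operatorname{tr}V$. For $-1\le j\le\log_2n$, we query $2^j\psi\,\mathbf 1\{2^{-j-1}<\psi\le2^{-j}\}$, whose mean is at most $4^{j+1}\mathbb E\psi^2$. We do the same for $-\psi$. Summing the rescaled answers gives $\mathbb E\psi$ up to

$$O\big(\log n\,\sqrt{\operatorname{tr}V/n}+1/n\big).$$

We project the matrix estimate onto the positive semidefinite cone, which does not increase its Frobenius error. By the choice of $n$, the estimates satisfy

$$\|\hat g-g\|+\|\hat V-V\|\le\zeta\operatorname{tr}V+\delta .$$

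Let $\lambda$ be the largest eigenvalue of $\hat V$, with unit eigenvector $v$. Since $\operatorname{tr}V\le N\|V\|$, we get $\operatorname{tr}V\le2N(\lambda+\delta)$.

For $z\in\mathcal Z$ we have $\mathbb EQ(z-z^*)\le4\delta^2$. Hence $|g^T(z-z^*)|\le2\delta$ and $z^TVz\le2z^{*T}Vz^*+8\delta^2$. Together with (6) and $\|z\|\le1$, this gives

$$\hat g^Tz\ge\frac{c_0}2\,z^T\hat Vz-e\quad\text{on }\mathcal Z,\qquad e:=9\delta'+4N\zeta\lambda .$$

The number $e$ is computable, and there are three cases.

- If $\|\hat g\|\geq2Ne$, then $\hat g/\|\hat g\|$ is a cut.
- Otherwise $c_0\lambda(v^Tz)^2\le6Ne$ on $\mathcal Z$. If $c_0\lambda\geq24N^3e$, then $v$ is a cut.
- Otherwise $c_0\lambda<216N^3\delta'+c_0\lambda/2$. Then $\lambda\lesssim N^3\delta'$, $e\lesssim\delta'$ and $\|\hat g\|\lesssim N\delta'$, and the certificate follows. □

### 3.2. The first test

Fix $\mathbf x$. Let $\hat u$ be the scores of $\hat\beta$, and let $\hat u+\Delta(z)$ be those of $\hat\beta+Az$. The true scores are $u=\hat u+\Delta(z^*)$. We write $p=p(u)$ and $\hat p=p(\hat u)$, and $\mathbb E_y$ is the expectation over $y\sim p$. Define

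$$w_{ij}=\max_{\|z\|\le1}|\Delta_{ij}(z)|,\qquad w=\max_{i,j}w_{ij},\qquad m=1+\max_{i,j}(\hat u_i-\hat u_j),\qquad D=m+w .$$

The widths $w_{ij}$ obey the triangle inequality, and the quadratic form $\Delta_{ij}^2$ has trace $w_{ij}^2$.

We call $\mathbf x$ *wide* if $w>m/4$ and *narrow* otherwise. We then relabel the classes, in a way that depends on $\mathbf x$.

- For wide $\mathbf x$, $\{1,2\}$ is the pair with the smallest $w_{ij}$.
- For narrow $\mathbf x$, $\{1,2\}$ is the pair with the smallest $|\hat u_i-\hat u_j|$.

In both cases we arrange that $\hat u_2\le\hat u_1$. Put

$$W=p_3(1-\hat p_3)+\hat p_3(1-p_3),\qquad\rho=w/m .$$

The first test is

$$X_1=\frac1D\sum_j\hat p_j\Delta_{yj},\qquad Q_1=\frac1{D^2}\sum_j\hat p_j\Delta_{yj}^2 .$$

It satisfies Definition 1 by Jensen's inequality. Up to the factor $1/D$, $X_1$ is the multi-class form of the GLM-tron residual, and its mean at $z^*$ is non-negative by the classical monotonicity of choice probabilities (McFadden, 1981). We need a quantitative version of this fact.

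**Proposition 4.** *For every $\mathbf x$, $\mathbb E_yX_1(z^*)\gtrsim\mathbb E_yQ_1(z^*)$. Moreover $\Gamma:=\mathbb E_y\operatorname{tr}Q_1$ satisfies*

$$\Gamma\gtrsim W\ \text{ for wide }\mathbf x,\qquad\Gamma\gtrsim m^{-\nu}\rho^2\ \text{ for narrow }\mathbf x. \tag{7}$$

*Proof.* Write $\Delta=\Delta(z^*)$ and $p^t=p(\hat u+t\Delta)$ for $t\in[0,1]$. Define

$$\Phi(t)=\sum_ip_i^t\Delta_i,\qquad S(t,t')=\sum_{i,l}p_i^tp_l^{t'}\Delta_{il}^2 .$$

Then $\mathbb E_yX_1(z^*)=(\Phi(1)-\Phi(0))/D$ and $\mathbb E_yQ_1(z^*)=S(1,0)/D^2$. By (2), $\Phi'=\sum_{i<j}L_{ij}\Delta_{ij}^2$.

At every point of the segment, $\min(p_i,p_j)\lesssim\langle u_i-u_j\rangle^{-\nu}$ and $\langle u_i-u_j\rangle\le D$. So (3) yields

$$L_{ij}\gtrsim p^t_ip^t_j/D, \tag{8}$$

and therefore $S(t,t)\lesssim D\,\Phi'(t)$.

Since $|\Delta_{il}^2-\Delta_{jl}^2|\le2w|\Delta_{ij}|$, (2) also gives $|\partial_tS(t,t')|\le2w\Phi'(t)$. As $S$ is symmetric,

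$$S(1,0)\le S(t,t)+2w\,(\Phi(1)-\Phi(0)).$$

Integrating over $t$ gives $S(1,0)\lesssim D(\Phi(1)-\Phi(0))$, which is the first claim.

Next, $\Gamma=D^{-2}\sum_{i,j}p_i\hat p_jw_{ij}^2$. For wide $\mathbf x$ we have $w_{13},w_{23}\geq w/2\geq D/10$, so $\Gamma\geq W/100$. For narrow $\mathbf x$, choose $i$ with $p_i\geq1/3$ and then $j$ with $w_{ij}\geq w/2$. We conclude from $\hat p_j\gtrsim m^{-\nu}$ and $D\asymp m$. □

### 3.3. The second test

The first test controls class 3 against the other two. The second resolves the pair $\{1,2\}$ at its own scale. Put $T=u_2-u_1$, $\hat T=\hat u_2-\hat u_1$, $q=q(T)$, $\hat q=q(\hat T)$, and

$$s=\langle\hat T\rangle+w_{12},\qquad\alpha(z)=\Delta_{21}(z)/s,\qquad\sigma=w_{12}/s .$$

If class 2 wins then it beats class 1, and if it beats class 1 then class 2 or class 3 wins. So

$$p_2\le q\le p_2+p_3,\qquad\hat p_2\le\hat q\le\hat p_2+\hat p_3. \tag{9}$$

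For narrow $\mathbf x$ we can be more precise. Class 3 is either the lowest or the highest in $\hat u$; if all scores are equal we call it lowest. Let $\kappa=1$ in the first case and $\kappa=m^{-\nu}$ in the second. Consider the convex set

$$\mathcal U=\{\hat u+\Delta:\ |\Delta_{ij}|\le w\text{ for all }i,j\},$$

which contains $u$. The score $\hat u_3$ is at distance at least $(m-1)/2$ from the other two. If $m>2$, class 3 therefore stays on the same side of them throughout $\mathcal U$, with $\langle u_3-u_i\rangle\asymp m$ for $i=1,2$. If $m\le2$, all differences of scores are bounded. In either case Proposition 1 gives, on $\mathcal U$,

$$\min_ip_i\gtrsim m^{-\nu},\qquad p_1+p_2\asymp\kappa,\qquad L_{13}+L_{23}\lesssim m^{-\nu-1},\qquad L_{12}\asymp\kappa\,q'(u_2-u_1),$$

and also $p_3\asymp m^{-\nu}$ when class 3 is lowest. Integrating (2), we obtain for every $\tilde u\in\mathcal U$

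$$p-p(\tilde u)=\theta\kappa\big(q-q(\tilde u_2-\tilde u_1)\big)\,(-1,1,0)+O(m^{-\nu}\rho),\qquad\theta\asymp1. \tag{10}$$

Fix $\eta\in(0,1/2]$, and let $Y=\mathbf 1\{y=2\}$ and $p^\circ=p(\hat u_1,\hat u_1,\hat u_3)$. The second test is defined according to the type of $\mathbf x$.

| Type | Condition on $\mathbf x$ | $X_2$ | $Q_2$ |
|---|---|---|---|
| 0 | wide, $\hat p_3>1/2$ | $0$ | $0$ |
| 1 | wide with $\hat p_3\le1/2$, or narrow with class 3 lowest | $(Y-\hat p_2)\alpha$ | $(Y+\hat q)\alpha^2$ |
| 2 | narrow, class 3 highest, $\langle\hat T\rangle<\eta s$ | $(Y-p_2^\circ)\alpha$ | $(Y+p_2^\circ)\alpha^2$ |
| 3 | narrow, class 3 highest, $\langle\hat T\rangle\geq\eta s$ | $r(Y-\hat p_2)\alpha$ | $r^2(Y+\hat p_2)\alpha^2$ |

It is computable from $(\mathbf x,y)$ and the ellipsoid, and it satisfies Definition 1.

**Proposition 5.** *Let $\mu=\mathbb E_yX_2(z^*)$, $\omega=\mathbb E_yQ_2(z^*)$ and $\tau=\mathbb E_y\operatorname{tr}Q_2$. For every $\mathbf x$, with constants independent of $r$ and $\eta$,*

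$$\mu\ge c\,\omega-C(\Gamma+\delta+\eta\tau), \tag{11}$$

$$c\,\eta r\,h^2(p,\hat p)\le\mu+C(\Gamma+\delta+\tau). \tag{12}$$

*Proof.* Write $\alpha=\alpha(z^*)$, so that $|\alpha|\le\sigma\le1$, and write $h^2=h^2(p,\hat p)$. For types 0, 1 and 2 we prove (11) and the bound $h^2\lesssim\Gamma+\tau$. These two together imply (12).

*Type 0.* Inequality (11) is trivial. By (5) and (7),

$$h^2\le(1-p_3)+(1-\hat p_3)\le3W\lesssim\Gamma .$$

*Type 1.* We first check that

$$p_2-\hat p_2=\theta(q-\hat q)+O\big(\Gamma+\sqrt{\hat q\,\Gamma}\big),\qquad h^2\lesssim\Gamma+\frac{(q-\hat q)^2}{q+\hat q},\qquad q\lesssim p_2+\Gamma, \tag{13}$$

with $\theta\asymp1$.

If $\mathbf x$ is wide, then $p_3+\hat p_3\le3W\lesssim\Gamma$. By (9), $p$ and $\hat p$ are within total variation $O(\Gamma)$ of $(1-q,q,0)$ and $(1-\hat q,\hat q,0)$ respectively. Since $\hat q\le1/2$, (13) follows.

If $\mathbf x$ is narrow, then $\hat q\gtrsim m^{-\nu}$, so $m^{-\nu}\rho\lesssim\sqrt{\hat q\,\Gamma}$. Also $p_3\lesssim p_2$ on $\mathcal U$, so (9) gives $q\asymp p_2$ and $\hat q\asymp\hat p_2$. Finally $\hat p_1\asymp1$. Now (13) follows from (10) with $\tilde u=\hat u$, from (7), and from $h^2\le\sum_i(p_i-\hat p_i)^2/(p_i+\hat p_i)$.

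The numbers $q-\hat q$ and $\alpha$ have the same sign. By (13) and Proposition 2,

$$\mu\geq c(q+\hat q)\alpha^2-C\Gamma-C\sqrt{\hat q\alpha^2\,\Gamma}\geq\tfrac c2(q+\hat q)\alpha^2-C'\Gamma .$$

As $\omega\le(q+\hat q)\alpha^2$, this is (11). Proposition 2 also gives $h^2\lesssim\Gamma+(q+\hat q)\sigma^2$. This is $\lesssim\Gamma+\tau$ by (13), because $\tau=(p_2+\hat q)\sigma^2$.

*Type 2.* Here $\sigma\geq1/2$ and $|\hat T|\le w_{12}$, so $(\hat u_1,\hat u_1,\hat u_3)\in\mathcal U$. Thus $\tau\asymp\kappa$, $\omega\asymp\kappa\alpha^2$ and $h^2\lesssim\kappa\lesssim\tau$.

We have $|q-\frac12|\gtrsim\min(|T|,1)\geq|T|/s$ and $|\alpha-T/s|\le\eta$. Hence $(q-\frac12)\alpha\geq c\alpha^2-C\eta$. By (10),

$$\mu\geq c\kappa\alpha^2-C\eta\kappa-C\kappa\rho|\alpha|\geq\tfrac c2\kappa\alpha^2-C'(\eta\kappa+\kappa\rho^2).$$

In view of (7), this is (11).

*Type 3.* This case determines the exponent. Put $M=r\kappa|q-\hat q||\alpha|$. We claim that

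$$\omega\asymp r^2\kappa\alpha^2\lesssim M+\Gamma+\delta. \tag{14}$$

There are three possibilities.

- If $s\le r^{-1/\nu}$, then $\hat q\gtrsim s^{-\nu}\geq r$. Proposition 2 gives $|q-\hat q|\gtrsim r|\alpha|$, so $r^2\kappa\alpha^2\lesssim M$.
- If $s\geq rm$, then $r|\alpha|\le rw/s\le\rho$, so $r^2\kappa\alpha^2\lesssim\Gamma$.
- Otherwise $m>s/r>r^{-1-1/\nu}$. Then $\kappa<r^{\nu+1}$, so $r^2\kappa\alpha^2\le r^{\nu+3}=\delta$.

By (10), (7) and (14),

$$\mu\geq cM-Cr\kappa\rho|\alpha|\geq cM-C'\sqrt{(M+\Gamma+\delta)\,\Gamma}\geq\tfrac c2M-C''(\Gamma+\delta). \tag{15}$$

Together with (14), this proves (11).

Finally, (10) gives $h^2\lesssim\kappa(q-\hat q)^2+\Gamma$. The last bound of Proposition 2 gives $|q-\hat q|\lesssim|\alpha|/\eta$. So $\eta rh^2\lesssim M+\Gamma$, and (15) yields (12). □

### 3.4. The algorithm

*Proof of Theorem 1, part 2.* At each step we apply Proposition 3 to the first test and, if it gives no cut, to the second. After a cut we update the ellipsoid. If neither test gives a cut, we return the centre $\hat\beta$.

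By Proposition 4, the first test satisfies (6) with $\delta'=\delta$. If it gives no cut, then $\mathbb E\Gamma\lesssim N^4\delta$. Take $\eta$ to be a small constant times $N^{-4}$. Averaging (11) over $\mathbf x$ then shows that the second test satisfies (6) with $\delta'=CN^4\delta$. If it gives no cut either, then $|\mathbb E\mu|+\mathbb E\tau\lesssim N^8\delta$. Averaging (12), we obtain

$$\mathbb E\,h^2(p,\hat p)\lesssim\frac{N^8\delta}{\eta r}\lesssim N^{12}r^{\nu+2}.$$

Choose $r=(c\varepsilon/N^{12})^{1/(\nu+2)}$. The output is then $\varepsilon$-accurate, and $1/\delta\lesssim N^{18}\varepsilon^{-a_\nu}$. There are $O(N^2\log(B/\delta))$ steps with $O(N^2\log n)$ queries each, which gives the stated bounds.

On data, we answer each query by an average over fresh observations. By Bernstein's inequality, $O(n\log\Lambda')$ observations per query make all answers valid with probability $0.9$, where $\Lambda'$ is the total number of queries. □

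## 4. The necessary sample size

We now turn the picture of Section 1.1 into a proof. We hide a direction in Gaussian features, as in (Diakonikolas et al., 2017; 2023), and use the correlation argument of (Feldman et al., 2017a).

Given $a<a_\nu$ and $K$, choose $b>0$ with $a(\nu+2+b)\le\nu+3-2b$. Set

$$r=d^{-(K+1)/b},\qquad s=r^{-1/\nu},\qquad m=s/r,\qquad\kappa=m^{-\nu}=r^{\nu+1},$$

$$\lambda=\log(1/r),\qquad t_0=\sqrt{2\lambda},\qquad\varepsilon=r^{\nu+2+b},\qquad B=km\sqrt d .$$

All $o(1)$ terms refer to $d\to\infty$. For large $d$ we have $\Lambda^K\le d^{K+1}=r^{-b}$, so the hypothesis of part 3 implies

$$n\le r^{-(\nu+3-b)}. \tag{16}$$

Let $\mathbf x=(1,Z)/\sqrt d$, with $Z$ standard Gaussian in $\mathbb R^{d-1}$. For a unit vector $v$, let $\mathbb P_v$ be the model with scores

$$u=\big(0,\ s(v^TZ-t_0),\ m\big).$$

Its parameter has norm at most $B$. Write $P(G)$ for its class probabilities as a function of $G=v^TZ$. Let $\mathbb P_0$ be the law under which $y$ is independent of $\mathbf x$, with distribution $\bar p=\mathbb EP(G)$. The likelihood ratio is $R_v=P_y(v^TZ)/\bar p_y$.

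For large $d$ there is a set $\mathcal V$ of at least $e^{\sqrt d/5}$ unit vectors with $|v^Tv'|\le d^{-1/4}$ for all $v\neq v'$. Indeed, a pair of independent uniform vectors violates this with probability at most $2e^{-(d-1)/(2\sqrt d)}$, and a union bound applies.

**Proposition 6.** *We have $\mathbb E_0(R_v-1)^2\le3$. Uniformly over distinct $v,v'\in\mathcal V$,*

$$\big|\mathbb E_0(R_v-1)(R_{v'}-1)\big|\le r^{\nu+3-o(1)}, \tag{17}$$

$$\mathbb E\,h^2\big(P(v^TZ),P(v'^TZ)\big)\geq r^{\nu+2+o(1)}. \tag{18}$$

*Proof.* If $|G|\le\lambda$, then $T=s(G-t_0)$ satisfies $|T|\le m/2$. In that range of $T$, Proposition 1 gives

$$p_1\asymp p_2\asymp\kappa,\qquad L_{12}\asymp\kappa\langle T\rangle^{-\nu-1},\qquad L_{23}\lesssim\kappa/m. \tag{19}$$

In particular $\bar p_i\gtrsim\kappa$ for all $i$. Note that $s/m=r$ and $\int_{-\infty}^{-s}\langle T\rangle^{-\nu-1}dT\lesssim r$. Integrating (2) therefore gives

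$$|P_i(G)-P_i(0)|\lesssim\kappa\big(r\lambda+\mathbf 1\{G>t_0-1\}\big)\qquad\text{for }|G|\le\lambda. \tag{20}$$

Moreover $\mathbb P(G>t_0-1)\le re^{t_0}=r^{1-o(1)}$.

Let $H_j$ be the orthonormal Hermite polynomials. For $j\geq1$ put

$$c_{ij}=\mathbb E\big[(P_i(G)-P_i(0))H_j(G)\big],\qquad\chi_j=\sum_ic_{ij}^2/\bar p_i .$$

Fix $j$. On $[-\lambda,\lambda]$ we have $|H_j|\le r^{-o(1)}$. By Cauchy–Schwarz, the event $|G|>\lambda$ contributes at most $2e^{-\lambda^2/4}$ to $|c_{ij}|$, which is smaller than any power of $r$. So (20) gives $|c_{ij}|\le\kappa r^{1-o(1)}$, and hence $\chi_j\le r^{\nu+3-o(1)}$. Since $P_i^2\le P_i$, we also have

$$\sum_{j\geq1}\chi_j=\sum_i\operatorname{Var}(P_i(G))/\bar p_i\le3 .$$

By the orthogonality relations for correlated Gaussian variables,

$$\mathbb E_0(R_v-1)(R_{v'}-1)=\sum_{j\geq1}\chi_j\,(v^Tv')^j .$$

Taking $v=v'$ gives the first claim. For $v\ne v'$, split the sum at the constant $J=\lceil4(\nu+3)(K+1)/b\rceil$. The terms beyond $J$ contribute at most $3d^{-J/4}\le3r^{\nu+3}$. This proves (17).

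For (18), let $G'=v'^TZ$ and consider the event $\{t_0+1\le G\le t_0+2,\ |G'|\le1\}$. Since $t_0d^{-1/4}\to0$, it has probability $r^{1+o(1)}$. On this event, the corresponding values of the second score satisfy $-m/2\le T'\le-1$ and $1\le T\le m/2$. By (2) and (19),

$$P_2(G)-P_2(G')\geq\int_{-1}^1L_{12}\,dT\gtrsim\kappa,$$

while both probabilities are $O(\kappa)$. Thus $h^2\gtrsim\kappa$ on the event. □

*Proof of Theorem 1, part 3.* By (16) and (17), distinct directions have correlation at most $1/(4n)$ for large $d$. Fix a query $\phi$. Let $\mu_0$ and $\mu_v$ be its means under $\mathbb P_0$ and $\mathbb P_v$, and let $\sigma_0^2=\mu_0(1-\mu_0)$, which bounds its variance under $\mathbb P_0$.

Let $\mathcal S$ be the set of $v\in\mathcal V$ with $\mu_v-\mu_0>\sigma_0/\sqrt{2n}$. It is empty if $\sigma_0=0$. Otherwise Cauchy–Schwarz gives

$$\frac{|\mathcal S|\,\sigma_0}{\sqrt{2n}}\le\mathbb E_0\Big[(\phi-\mu_0)\sum_{v\in\mathcal S}(R_v-1)\Big]\le\sigma_0\sqrt{3|\mathcal S|+\frac{|\mathcal S|^2}{4n}},$$

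so $|\mathcal S|\le12n$. The same holds for the opposite sign.

For all but $24n$ directions, the difference $e=|\mu_v-\mu_0|$ therefore satisfies

$$e^2\le\frac{\sigma_0^2}{2n}\le\frac{\mu_v(1-\mu_v)+e}{2n}\le\frac{\max\{\mu_v(1-\mu_v),\,e\}}{n}.$$

For these directions, $\mu_0$ is a valid answer of $\mathrm{VSTAT}(n)$ under $\mathbb P_v$.

Let the oracle answer $\mu_0$ whenever this is valid. Take an algorithm that makes at most $M$ queries, and fix its random seed. For all but $24nM$ directions it receives the same answers, and so returns the same predictor. The right-hand side of (18) exceeds $4\varepsilon$ for large $d$. By the triangle inequality, this predictor is thus $\varepsilon$-accurate for at most one direction.

Averaged over $v\in\mathcal V$, the probability of success is at most $(24nM+1)e^{-\sqrt d/5}$. Since $n$ is polynomial in $d$, success with probability $1/2$ forces $M\geq e^{\sqrt d/6}$.

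For $k>3$, give the extra classes the score $-m$. The upper bounds in (19) persist, because the new factors in the integrals are at most one. The lower bounds persist by the proof of Proposition 1, because these factors are at least $F(0)$ on the ranges used there. For $j>3$ we have $p_j\asymp\kappa$ and $L_{2j}\le q'(u_2-u_j)\lesssim\kappa/m$. So (20) still holds, and the rest of the proof is unchanged, with $k$ in place of $3$ in the variance bound. □

## 5. Where the gap disappears

### 5.1. Two classes and elliptical errors

The step arises because the leading class can collapse while the other two are left undisturbed. It therefore needs a third class, and it needs errors that can be large one at a time.

**Proposition 7.** *Part 2 of Theorem 1 holds with $a_\nu$ replaced by $1$ in each of the following cases, for every $\nu>0$:*

1. *$k=2$, under assumption (1);*
2. *$k=3$, when $(\xi_1,\xi_2,\xi_3)$ has the spherical multivariate Student law with $\nu$ degrees of freedom.*

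*Proof.* We now treat $\delta$ as a free parameter.

For $k=2$, we use the first test alone. Inequality (8) holds because $L_{12}=q'\gtrsim q(1-q)/D$. Here $D=s$, so (5) and Proposition 2 give $\Gamma\asymp(q+\hat q)\sigma^2\gtrsim h^2$. At termination, $\mathbb Eh^2\lesssim N^4\delta$.

In the second case, the projection of the errors onto the plane $\sum_i\xi_i=0$ has a density of order $(1+\|\cdot\|)^{-\nu-2}$. In this plane, class $i$ wins on a translate of a fixed wedge, whose distance from the origin is of order $\gamma_i-1$. Hence $p_i\asymp\gamma_i^{-\nu}$.

Formula (2) holds with $L_{ij}$ proportional to the integral of the density along the ray that separates wedges $i$ and $j$. That ray is at distance of order $\max(\gamma_i,\gamma_j)-1$ from the origin, so

$$L_{ij}\asymp\max(\gamma_i,\gamma_j)^{-\nu-1}.$$

The difference $\xi_1-\xi_2$ is a scaled Student variable, so Proposition 2 is unchanged. So are (8), (9) and, when class 3 is lowest, (10). The analysis of the first test and of types 0 and 1 therefore goes through.

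When $\mathbf x$ is narrow and class 3 is highest, all three $L_{ij}$ are now $O(m^{-\nu-1})$ on $\mathcal U$. Then (2) gives $h^2\lesssim m^{-\nu}\rho^2\lesssim\Gamma$, and we set $X_2=Q_2=0$ for such $\mathbf x$. Thus $h^2\lesssim\Gamma+\tau$ for every $\mathbf x$, and $\mathbb Eh^2\lesssim N^8\delta$ at termination.

In both cases, take $\delta=c\varepsilon/N^8$. □

### 5.2. Discussion

The same exponents govern the excess risk under the loss $-\log p_y$ that the latent model defines. This excess risk is the mean Kullback–Leibler divergence. Part 1 was proved for it directly, and part 3 carries over because it dominates $2h^2$. For part 2, mix the output with the uniform distribution, giving the latter weight $\varepsilon$. The inequality $\mathrm{KL}(p\,\|\,\tilde p)\le(4+2\log\max_ip_i/\tilde p_i)\,h^2(p,\tilde p)$ of (Birgé and Massart, 1998) then costs only a factor $\log(1/\varepsilon)$.

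The theorem has three limits. The lower bound is unconditional within the statistical query model, but it does not cover arbitrary polynomial-time algorithms. It concerns strong signals, since $B$ grows polynomially in the hard instances. Finally, the two bounds match in the exponent of $\varepsilon$ only, and the power of $d$ in the upper bound is large.

## 6. Conclusion

Fat-tailed errors do more than move the limit of the regularisation path. With three classes and independent errors, they separate what the data determine from what efficient statistical query algorithms can extract, and the tail index fixes the size of the separation exactly. The cause is the collapse of a single leading class, which is why two models with identical Student marginals can fall on opposite sides.

For four or more classes the lower bound persists, but we do not know whether $(\nu+3)/(\nu+2)$ is still attained. It also remains to determine the exponent when the left and right tails have different indices.
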